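# On the Long-Term Impact of Performative Risk Minimization with Extreme Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster whose predictions affect outcomes can lower its loss by making the outcomes easier to predict. Tsoy et al. (2025) quantified this side effect of performative risk minimization (PRM) for binary outcomes with a linear response. Their infinite-horizon theorems assume that the optimal predictions never reach the boundary of the feasible set, which excludes strong performativity. We remove this assumption. In the setting of their main theorem, slow deployment, we find the optimal prediction rule for all parameters and initial conditions, including those for which the problem is non-convex. We also classify the long-term behavior of PRM for any number of outcomes, under both slow and rapid deployment. Two explicit constants decide whether the predictions converge to a single limit, lock in on a certain forecast, or approach a two-period cycle. Cycles are possible only for binary outcomes.

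## 1 Introduction

A published forecast can change the event it describes. Optimism about a treatment may improve its results, while news of an empty road may fill it. Perdomo et al. (2020) formalized learning under such feedback as *performative risk minimization* (PRM), in which a model is judged on the distribution it creates.

Tsoy et al. (2025) asked what PRM does to the predictions and the data over a long sequence of deployments. Their Theorems 5.1 and 5.2 give the optimal path for a binary outcome under slow and rapid deployment. Both theorems assume that this path never assigns probability 0 or 1 to an outcome. The first also bounds the strength of performativity.

The shared assumption concerns the unknown solution, and it fails when feedback is strong. For that range, Tsoy et al. describe saturation, jumps and oscillations informally and in plots, without proofs.

**Contributions.** We prove two results.

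- Theorem 4.1 classifies the long-term behavior of PRM for every number $K\ge2$ of outcomes and both deployment speeds. It gives exact boundaries between a stable regime, a lock-in regime and an oscillating regime.
- Theorem 4.2 removes both hypotheses from Theorem 5.1 of Tsoy et al. and gives the whole optimal path. It does the same for their Theorem 5.2, unless negative feedback outweighs the inertia of the distribution. In that remaining case we determine the limiting behavior, but have no formula for the transient.

## 2 Related Work

**Performative Prediction.** Brown et al. (2022) and Ray et al. (2022) study environments that remember earlier deployments. Much of the literature concerns algorithms for reaching stable or optimal models; see Farina & Perdomo (2026) and the survey of Kehrenberg et al. (2026). The closest work is that of Tsoy et al. (2025), from whom we take the binary model and the impact measures. They also suggest that, with several outcomes, PRM should concentrate probability on a few of them. Theorem 4.1 proves this for positive feedback.

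**Scoring Rules.** Chan (2022), Oesterheld et al. (2023) and Boeken et al. (2025) show that proper scoring rules can reward inaccurate performative forecasts. Their forecaster optimizes one report, while ours plans an infinite sequence.

**Dynamic Optimization.** We use the monotone comparison method of Topkis (1978). Thresholds between long-run outcomes appear in Skiba (1978) and Dechert & Nishimura (1983), and for concave payoffs in Wirl & Feichtinger (2005). Huang et al. (2026) locate interior steady states under monotonicity conditions. Benhabib & Nishimura (1985) link two-period cycles to a negative cross-derivative of the payoff. Our cycle proof starts from that link, but binding constraints destroy the monotonicity it provides. Our Lyapunov function is in the spirit of the acyclicity method of Boldrin & Montrucchio (1995), who treat concave programs.

**Constrained Control.** Piecewise affine solutions are known for convex linear-quadratic problems (Bemporad et al., 2002; Mare & De Doná, 2007). Our objective can be indefinite. Our formula for its solution uses the least-element idea of Cottle & Veinott (1972). We also use the fact that an exponential kernel has a tridiagonal inverse (Kac et al., 1953).

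## 3 Model

### 3.1 Performative Prediction Framework

**Distribution.** Outcome $i\in\{1,\dots,K\}$ is encoded as $z_i=e_i-\mathbf 1/K$. Means $p_t$ and predictions $\theta_t$ lie in the centered simplex $\Theta=\operatorname{conv}\{z_1,\dots,z_K\}$. The *support* of $\theta$ is $\{i:\theta_i>-1/K\}$. For $K=2$ we keep only the first coordinate, so that $\Theta=[-h,h]$ with $h=1/2$.

**Performative Response.** Fix $\alpha\in(-1,1)$, $\lambda\in[0,1)$ and $\pi\in\Theta$. The mean follows
$$p_{t+1}=a\theta_t+\beta p_t+c,\qquad \beta=(1-|\alpha|)\lambda,\qquad c=(1-|\alpha|-\beta)\pi,$$
where $a=\alpha$ if $\alpha\ge0$ and $a=\alpha/(K-1)$ otherwise. In words, a share $|\alpha|$ of the population draws an outcome from the forecast. It adopts that outcome if $\alpha>0$, and picks uniformly among the others if $\alpha<0$. For $K=2$ this is the model of Tsoy et al.

**Optimization Problem.** The provider knows the parameters and $p_0$. A *PRM path* is a sequence in $\Theta$ that minimizes
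$$\sum_{t\ge0}\gamma^t\,\mathbb E\|\theta_t-z\|^2,\qquad \gamma\in(0,1),$$
where the outcome $z$ at time $t$ has mean $p^{\rm test}_t$. Deployment is *slow* if $p_t^{\rm test}=p_{t+1}$ and *rapid* if $p_t^{\rm test}=p_t$.

### 3.2 Reduced Form

The expected loss is $\|\theta_t\|^2-2\langle\theta_t,p_t^{\rm test}\rangle+1-1/K$. Hence both problems amount to maximizing
$$J=\sum_{t\ge0}\gamma^t\Big(\langle\theta_t,x_t\rangle-\frac r2\|\theta_t\|^2\Big),\qquad x_{t+1}=\beta x_t+k\theta_t+c,$$
with the following state and coefficients.

| | $x_t$ | $r$ | $k$ | $\mu:=r\beta+k$ | $\nu:=r(1+\gamma\beta^2)+2\gamma\beta k$ |
|---|---|---|---|---|---|
| slow | $\beta p_t+c$ | $1-2a$ | $a\beta$ | $(1-a)\beta$ | $1-2a+\gamma\beta^2$ |
| rapid | $p_t$ | $1$ | $a$ | $a+\beta$ | $1+\gamma\beta(2a+\beta)$ |

If $k=0$, the problem splits into independent one-period problems. We therefore assume $k\ne0$. Put $m=c/(1-\beta)$ and
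$$D=r-\frac{k}{1-\beta}-\frac{\gamma k}{1-\gamma\beta}=\frac{\nu-(1+\gamma)\mu}{(1-\beta)(1-\gamma\beta)},$$
$$E=r+\frac{k}{1+\beta}+\frac{\gamma k}{1+\gamma\beta}=\frac{\nu+(1+\gamma)\mu}{(1+\beta)(1+\gamma\beta)}.$$
A constant prediction $\theta$ drives the state to $X(\theta)=m+k\theta/(1-\beta)$. We write $\bar\theta=m/D$ and $\bar x=X(\bar\theta)$, with $\bar\theta=0$ if $m=D=0$.

We call the problem *convex* if $\nu\ge2\sqrt\gamma|\mu|$. By Lemma A.2, this is exactly when the total loss is convex. It holds in particular if $D,E\ge0$. For convex problems, let
$$\kappa=\frac{2\mu}{\nu+\sqrt{\nu^2-4\gamma\mu^2}},$$
the root of least modulus of $\gamma\mu\kappa^2-\nu\kappa+\mu=0$.

### 3.3 Measuring the Impact of PRM

The *bias* at time $t$ is $\theta_t-p_t^{\rm test}$. The *mean shift* is $p_t-p_t^0$, where $p_t^0\to\pi$ is the mean for $\alpha=0$. The benchmark is the *naive path* $\theta_t=p_{t-1}^{\rm test}$.

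## 4 Infinite Horizon Model

### 4.1 Long-Term Regimes

**Theorem 4.1** (Proof in Appendices B.1 and B.2). *Let $K\ge2$, with slow or rapid deployment.*

*(i) Stability. If $D>0$ and $E>0$, the PRM path is unique and*
$$\theta_t=\Pi_\Theta(m/D)+O(\varrho^t),\qquad \varrho=\max(|\kappa|,\beta)<1,$$
*where $\Pi_\Theta$ is the Euclidean projection onto $\Theta$.*

*(ii) Lock-in. If $D<0$, then $\alpha>0$ and every PRM path converges. If the limit is a vertex $z_i$, it is reached in finite time and $m_i\ge\max_jm_j+D$.*

- *In a non-convex problem, the limit is always a vertex.*
- *In a convex problem, every vertex satisfying this inequality is the limit for some $p_0$. The set of $p_0$ with a non-vertex limit has at most one point if $K=2$, and has Lebesgue measure zero for every $K$ if $\lambda>0$.*

*(iii) Oscillation. If $D>0>E$, then $K=2$, deployment is rapid and $\alpha<-1/2$. Take $\pi\ge0$ by symmetry. If the problem is convex and $p_0=\bar x$, the PRM path is constant. Otherwise, every PRM path approaches the two-period cycle*
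$$\theta_+=h,\qquad\theta_-=\max\Big(-h,\ \frac{2m-(D-E)h}{D+E}\Big).$$

*(iv) Boundaries. If $D=0$, the PRM path converges to a prediction supported on $\arg\max_i\pi_i$. If $D>0=E$, then (iii) holds with a cycle of the form $\bar\theta\pm e$, where $e>0$ may depend on $p_0$.*

**Long-Term Bias and Shift.** Let $\alpha>0$ and $w=\alpha/(1-\beta)\in(0,1)$. Every PRM path then has a limit $\theta_\infty$, and
$$\text{bias}_\infty=(1-w)(\theta_\infty-\pi),\qquad \text{shift}_\infty=w(\theta_\infty-\pi).$$
In the stable regime, $\theta_\infty=\Pi_\Theta\big(\frac{1-w}{D}\pi\big)$ with $\frac{1-w}D>1$. So PRM stretches $\pi$ away from the uniform distribution. As $D$ falls to zero, the projection removes outcomes from the forecast, starting with the least likely. For $D<0$, the initial mean can decide which outcome survives.

**Comparison with Naive Path.** For $\alpha>0$, the naive path converges to $\pi$, because $\alpha+\beta<1$. Its bias and shift therefore vanish, even when PRM ends up predicting one outcome with certainty.

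### 4.2 Explicit Path for Binary Outcomes

Let $K=2$ and $x^\pm=X(\pm h)$, and let $\operatorname{clip}$ denote projection onto $[-h,h]$. Define
$$d_1=r,\quad d_{j+1}=\nu-\frac{\gamma\mu^2}{d_j},\qquad o_1=\frac1r,\quad o_{j+1}=\frac{1-\gamma\beta+\gamma\mu o_j}{d_{j+1}},$$
stopping at the first $d_j\le0$. Let $N\in\{0,1,\dots,\infty\}$ be the number of positive terms $d_j$. For $1\le j\le N$, put
$$g_j^\pm(x)=\pm h+\frac{\mu/d_j-\beta}{k}(x-x^\pm)+o_j(m\mp Dh).$$
These affine functions define two prediction rules,
$$F^+(x)=\operatorname{clip}\Big(\inf_jg_j^+(x)\Big),\qquad F^-(x)=\operatorname{clip}\Big(\sup_jg_j^-(x)\Big),$$
with $F^\pm\equiv\pm h$ if $N=0$.

Let $V^\pm(x)$ be the value of $J$ when $F^\pm$ is followed from the state $x$. Predicting $-h$ once and then following $F^+$ yields
$$V^0(x)=-hx-rh^2/2+\gamma V^+(\beta x-kh+c).$$
Define the threshold
$$\tau=\sup\{x\in\mathbb R:V^+(x)<\max(V^-(x),V^0(x))\},\qquad\sup\emptyset=-\infty.$$

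**Theorem 4.2** (Proof in Appendix B.3). *Let $K=2$, and take $\pi\ge0$ by symmetry. Let deployment be slow, or rapid with $\alpha+\beta\ge0$. Then every PRM path satisfies the following at all times.*

*(a) If $m\le Dh$, then $\theta_t=\operatorname{clip}\big(\bar\theta+\frac{\kappa-\beta}{k}(x_t-\bar x)\big)$.*

*(b) If the problem is convex, $m>Dh$ and $m\ge-Dh$, then $\theta_t=F^+(x_t)$.*

*(c) If the problem is convex and $m<-Dh$, then $\theta_t$ equals $F^+(x_t)$, $\bar\theta$ or $F^-(x_t)$, according as $x_t>\bar x$, $x_t=\bar x$ or $x_t<\bar x$.*

*(d) If the problem is non-convex, then $N<\infty$ and*
$$\theta_t=\begin{cases}F^+(x_t),&x_t>\tau,\\F^-(x_t),&x_t<\tau\ \text{ and }\ \tau>x^-,\\-h,&x_t<\tau\ \text{ and }\ \tau\le x^-.\end{cases}$$
*At $x_t=\tau$, both adjacent rules are optimal. If $\tau<x^-$, every path is eventually equal to $h$. If $\tau>x^-$ and $x_0\ne\tau$, then $\theta_t=h\operatorname{sign}(x_0-\tau)$ for all $t\ge N$.*

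**Comparison with the Interior Solution.** Under slow deployment, $\kappa$ is the rate $\omega$ of Tsoy et al. Their Theorem 5.1 covers case (a) when the clip is inactive, and the single constant path in (c). All other paths contain extreme predictions.

**Thresholds.** In case (c), the prediction is continuous in $p_0$ although its limit jumps. The prediction itself can jump only in case (d), and at only one state. For slow deployment with $\alpha\ge1/2$, we have $N=0$ and
$$V^+-V^-=\frac{2h}{1-\gamma\beta}\Big(x+\frac{\gamma c}{1-\gamma}\Big),\qquad V^+-V^0=2h\Big(x+\frac{\gamma kh}{1-\gamma\beta}\Big).$$
The rule then becomes $\theta_t=h\operatorname{sign}(x_t-\tau)$, with
$$\tau=-\gamma\min\Big(\frac{c}{1-\gamma},\frac{kh}{1-\gamma\beta}\Big).$$

## 5 Discussion and Future Work

We return to the two scenarios of Tsoy et al., now with strong feedback.

**Case study: drug efficacy.** Take slow deployment with $\alpha=0.6$, $\lambda=0.8$, $\gamma=0.5$ and $\pi=0.2$. Without feedback, the cure rate tends to 70%. The threshold $\tau$ corresponds to $p_0=-0.1$. So if the initial cure rate is below 40%, PRM predicts certain failure forever, and the cure rate tends to about 8%. Positive feedback can thus entrench the less likely outcome.

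**Case study: traffic.** With two roads, PRM has persistent oscillations exactly when $D>0\ge E$, apart from at most one initial state. For $E<0$, both predictions in the cycle are extreme if and only if $|m|\le|E|h$. For example, rapid deployment with $\alpha=-0.55$, $\lambda=0$, $\gamma=0.9$ and $\pi=0.2$ gives the cycle $(0.5,-0.4325)$. With three or more roads, diverted drivers spread out, and PRM always converges.

**Limitations and future work.** We assume known parameters, quadratic loss and a linear response. We give no formula for the transient when $K\ge3$, or under rapid deployment with $\alpha+\beta<0$. For $0<N<\infty$, finding $\tau$ still requires comparing three given functions of one variable. It would be useful to understand how estimation error interacts with this threshold, since a small error near it can change the long-term outcome.

## Impact Statement

This work is theoretical. It identifies conditions under which optimizing forecast accuracy entrenches an outcome or creates cycles, which may help in auditing forecasting systems.

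# Supplementary Material

- Appendix A collects three auxiliary lemmas.
- Appendix B proves the theorems.

## A Additional Results

Except in Appendix B.2, we allow $x_0$ to be any vector in the linear span of $\Theta$. Let $W(x_0)$ be the maximum of $J$. It is attained because $J$ is continuous on the compact space $\Theta^{\mathbb N}$. The function $W$ satisfies the Bellman equation, and tails of PRM paths are PRM paths.

For a bounded sequence $(\theta_t)$ and $t\ge0$, define
$$q_t=\sum_{s\ge t}(\gamma\beta)^{s-t}\theta_s,\qquad\eta_t=x_t+\gamma kq_{t+1}-r\theta_t,\qquad v_{t-1}=x_t+\gamma\beta kq_t-c.$$
The constant sequence $\theta^\circ$ started at $X(\theta^\circ)$ has $\eta_t=m-D\theta^\circ$. Once such a reference is fixed, a hat denotes the difference from it, as in $\hat\theta_t=\theta_t-\theta^\circ$.

Let $\mathcal N(\theta)$ be the normal cone of $\Theta$ at $\theta$. Thus $\eta\in\mathcal N(\theta)$ means that $\eta_i=\max_j\eta_j$ for every $i$ in the support of $\theta$. For $K=2$, it means that $\eta>0$ forces $\theta=h$ and $\eta<0$ forces $\theta=-h$. We call $\theta^\circ\in\Theta$ *stationary* if $m-D\theta^\circ\in\mathcal N(\theta^\circ)$.

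We repeatedly use the following fact, which follows by iteration.

$(*)$ If a bounded real sequence satisfies $y_t\le\gamma'y_{t+1}$ for $t\ge T$, where $0\le\gamma'<1$, then $y_t\le0$ for $t\ge T$.

**Lemma A.1.** *The function $W$ is convex. Every PRM path satisfies $\eta_t\in\mathcal N(\theta_t)$ and $q_t\in\partial W(x_t)$. For any reference and all $t\ge0$,*
$$\hat v_t=\mu\hat\theta_t+\beta\hat\eta_t,\qquad\hat v_{t-1}+\gamma\hat v_{t+1}=\nu\hat\theta_t+(1+\gamma\beta^2)\hat\eta_t.\tag{1}$$

*Proof.* Eliminating the states gives
$$J=\sum_t\gamma^t\Big(\langle\theta_t,m+\beta^t(x_0-m)\rangle-\frac r2\|\theta_t\|^2\Big)+k\sum_{s<t}\gamma^t\beta^{t-s-1}\langle\theta_s,\theta_t\rangle.\tag{2}$$
The gradient in $\theta_t$ is $\gamma^t\eta_t$, so optimality gives $\eta_t\in\mathcal N(\theta_t)$. Also, $J$ is affine in $x_0$ with gradient $q_0$. Hence $W$ is convex and $q_0\in\partial W(x_0)$, and the same holds for tails. Finally, (1) follows from
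$$\begin{aligned}v_{t-1}&=x_t+\gamma\beta k\theta_t+\gamma^2\beta^2kq_{t+1}-c,\\v_t&=\beta x_t+k\theta_t+\gamma\beta kq_{t+1},\\v_{t+1}&=\beta^2x_t+\beta k\theta_t+kq_{t+1}+\beta c.\qquad\square\end{aligned}$$

**Lemma A.2.** *If $\nu\ge2\sqrt\gamma|\mu|$, then $J$ is strictly concave on bounded sequences. The PRM path is then unique, is continuous in $x_0$ coordinatewise, and is characterized by $\eta_t\in\mathcal N(\theta_t)$ for all $t$. Otherwise, $J$ is strictly convex along some finitely supported direction, and no PRM path converges to a non-vertex.*

*Proof.* By (2) and Parseval's identity, the quadratic part of $J$ is $-Q/2$, where $Q(\delta)$ is the average over $|\zeta|=1$ of
$$\frac{\nu-2\sqrt\gamma\,\mu\operatorname{Re}\zeta}{|1-\sqrt\gamma\beta\zeta|^2}\,\Big\|\sum_t\gamma^{t/2}\delta_t\zeta^t\Big\|^2.$$
Since $k\ne0$, we have $(\mu,\nu)\ne(0,0)$. So in the first case the fraction is positive almost everywhere, and $J$ is strictly concave. Uniqueness and sufficiency of the first-order conditions follow. Continuity follows from uniqueness and compactness.

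In the second case, the fraction is negative on an arc. Approximating the indicator of that arc by trigonometric polynomials gives a finitely supported scalar sequence $\delta$ with $Q(\delta)<0$. A delay only multiplies $Q$ by a power of $\gamma$.

Suppose that a PRM path has a limit with distinct $i,j$ in its support. A small, sufficiently delayed multiple of $\delta_t(e_i-e_j)$ is then a feasible perturbation with either sign. One of the two signs increases $J$, a contradiction. $\square$

**Lemma A.3.** *Let $D,E\ge0$, and take a stationary reference. Then $\varrho=\max(|\kappa|,\beta)\le1$, strictly if $D,E>0$. Along the PRM path,*
$$\|\hat v_t\|\le\varrho\|\hat v_{t-1}\|,\qquad\nu\|\hat\theta_t\|\le(1+\gamma)\|\hat v_{t-1}\|.$$

*Proof.* The function $\phi(s)=s/(1+\gamma s^2)$ increases on $[0,\gamma^{-1/2}]$, which contains $|\kappa|$. Moreover, $\phi(|\kappa|)=|\mu|/\nu\le\phi(1)$, strictly if $D,E>0$. This gives the bound on $\varrho$, as well as $|\mu|\le\phi(\varrho)\nu$ and $\beta\le\phi(\varrho)(1+\gamma\beta^2)$.

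Normal cones are monotone, so $\langle\hat\theta_t,\hat\eta_t\rangle\ge0$. Comparing the squared norms in (1) term by term gives
$$\|\hat v_t\|\le\phi(\varrho)\|\hat v_{t-1}+\gamma\hat v_{t+1}\|,\qquad\nu\|\hat\theta_t\|\le\|\hat v_{t-1}+\gamma\hat v_{t+1}\|.$$
With $n_t=\|\hat v_t\|$, the first inequality implies $n_t-\varrho n_{t-1}\le\gamma\varrho(n_{t+1}-\varrho n_t)$. Both claims now follow from $(*)$. $\square$

## B Proofs

### B.1 Proof of Theorem 4.1: Stability and Lock-in

If $D>0$, the unique stationary point is $\Pi_\Theta(m/D)$. So (i) follows from Lemmas A.2 and A.3.

Now let $D\le0$. If $k$ were negative, we would have $D>r\ge1$. Hence $k$, $\alpha$ and $\mu$ are positive.

**Convergence.** Write $\Delta_t=x_{t+1}-x_t$. The subgradient property gives
$$\langle q_t,\Delta_t\rangle\le W(x_{t+1})-W(x_t)\le\langle q_{t+1},\Delta_t\rangle.$$
Since $\theta_t=q_t-\gamma\beta q_{t+1}$, it follows that
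$$\langle\theta_t,\Delta_t\rangle\le(1-\gamma\beta)\big(W(x_{t+1})-W(x_t)\big).$$
Multiply by $k$ and substitute $k\theta_t=\frac{1-\beta}2(x_{t+1}+x_t-2m)+\frac{1+\beta}2\Delta_t$. This yields
$$\frac{1+\beta}2\|\Delta_t\|^2\le\Phi(x_{t+1})-\Phi(x_t),\qquad\Phi(x)=k(1-\gamma\beta)W(x)-\frac{1-\beta}2\|x-m\|^2.$$
The states are bounded, so $\Delta_t\to0$. Hence $\theta_{t+1}-\theta_t=(\Delta_{t+1}-\beta\Delta_t)/k\to0$.

It follows that $x_t-X(\theta_t)\to0$ and $q_{t+1}-\theta_t/(1-\gamma\beta)\to0$. Thus $\eta_t-(m-D\theta_t)\to0$, and every limit point of the path is stationary.

Suppose that $D<0$. A stationary point is determined by its support, since $m_i-D\theta_i$ is constant there and the coordinates of $\theta$ sum to zero. A bounded sequence with vanishing increments and finitely many limit points converges.

Suppose that $D=0$, and take a limit point as the reference. Then $\hat v_t\to0$ along a subsequence, so Lemma A.3 gives convergence of the whole path. Stationarity says that the support of the limit lies in $\arg\max_im_i=\arg\max_i\pi_i$. This proves the first claim of (iv). From now on $D<0$, and the reference is the limit of the path.

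**Vertex limits.** Let the limit be $z_i$. Stationarity reads $m_j-m_i+D\le0$ for all $j\ne i$. Fix such a $j$. If its inequality is strict, then eventually $\eta_{t,j}<\eta_{t,i}$, so $j$ leaves the support.

Suppose that equality holds. For large $t$, the index $i$ is in the support, so
$$y_t:=\hat\theta_{t,j}-\hat\theta_{t,i}\ge0,\qquad n_t:=\hat\eta_{t,j}-\hat\eta_{t,i}=\eta_{t,j}-\eta_{t,i}\le0.$$
Put $u_t=\mu y_t+\beta n_t$. Since $\nu\le(1+\gamma)\mu$ and $1+\gamma\beta^2\ge(1+\gamma)\beta$, equation (1) gives $u_{t-1}+\gamma u_{t+1}\le(1+\gamma)u_t$.

By $(*)$, applied to $u_{t-1}-u_t$, the sequence $u_t$ is eventually nondecreasing. It tends to zero, so eventually $u_t\le0$. But whenever $j$ is in the support, $n_t=0$ and $y_t>0$, so $u_t>0$. Hence $j$ again leaves the support, and the vertex is reached in finite time.

In a convex problem, Lemma A.2 shows that a stationary vertex $z_i$ is itself the PRM path from $p_0=(az_i+c)/(1-\beta)\in\Theta$.

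**Other limits.** By Lemma A.2, these occur only in convex problems. Let $i\ne j$ lie in the support of the limit. For large $t$ we have $\hat\eta_{t,i}=\hat\eta_{t,j}$. So $y_t=\hat v_{t,i}-\hat v_{t,j}$ satisfies
$$\gamma\mu y_{t+1}-\nu y_t+\mu y_{t-1}=0.$$
The characteristic roots are positive, with product $1/\gamma$. The characteristic polynomial is positive at $1$, because $D<0$. Hence both roots exceed $1$, and boundedness forces $y_t=0$ for large $t$.

If $K=2$, the limit is the interior point $\bar\theta$, and $\hat\theta_t\hat\eta_t\ge0$. So $\hat v_t=0$ implies $\hat\theta_t=\hat\eta_t=0$. Backward induction in (1) gives $\theta\equiv\bar\theta$ and $\eta_0=0$, whence $x_0=\bar x$.

For general $K$, let $\lambda>0$, so that $\beta>0$. Let $\delta$ denote the difference between any two PRM paths. Then
$$\delta v_t=\delta x_{t+1}+\gamma\beta k\,\delta q_{t+1}=\mu\,\delta\theta_t+\beta\,\delta\eta_t.$$
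In each sum, the two terms have a nonnegative inner product, by monotonicity of $\partial W$ and $\mathcal N$. Each term therefore has norm at most $\|\delta v_t\|$.

We also have $\delta x_t=(\delta x_{t+1}-k\delta\theta_t)/\beta$ and $\delta q_t=\delta\theta_t+\gamma\beta\delta q_{t+1}$. So $\|\delta x_t\|$ and $\|\delta v_{t-1}\|$ are at most a constant times $\|\delta v_t\|$. Thus, for each $T$, the initial state of a PRM path is a Lipschitz function of its $v_T$.

A non-vertex limit puts some $v_T$ in one of finitely many hyperplanes. The corresponding initial states lie in countably many Lipschitz images of subsets of $\mathbb R^{K-2}$. They form a null set, which proves (ii). $\square$

### B.2 Proof of Theorem 4.1: Oscillation

Let $D>0\ge E$. Then $\mu<0$, so deployment is rapid and $A:=-a>\beta$. The inequality $E\le0$ gives
$$1\le\frac A{1+\beta}+\frac{\gamma A}{1+\gamma\beta}<\frac{2A}{1+\beta}.$$
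Hence $A>1/2$, which forces $K=2$. Since $A+\beta<1$, we also get $A>2\beta$ and $\beta<1/3$.

Put $\epsilon=A/(1-\beta)\in(1/2,1)$. Then $m=(1-\epsilon)\pi$ and $\bar x=m(1-\epsilon/D)$. Also $D\ge D+E\ge2$. Therefore
$$|\bar\theta|\le\tfrac12(1-\epsilon)h,\qquad|\bar x|\le(1-\epsilon)h,\qquad|x_t|\le h.$$
The reference is $\bar\theta$, so $\hat\eta_t=\eta_t$. Steps 1–4 do not use the sign of $\pi$, so each claim in them also holds with all signs reversed.

**Step 1: bounds.** We claim that $q_t\le h$. This is clear from $q_t=\theta_t+\gamma\beta q_{t+1}$ if $q_{t+1}\le0$. If $\theta_t=-h$, it follows from $\gamma\beta|q_{t+1}|\le h/2$. In the remaining case $\eta_t\ge0$, so $q_t\le x_t-\gamma(A-\beta)q_{t+1}\le h$.

Thus $|q_t|\le h$. If $\eta_t>0$, then $\eta_t=x_t-h-\gamma Aq_{t+1}\le Ah$. So $|\eta_t|\le Ah$ for all $t$.

Put $e_t=|\hat\theta_t|$ and $\rho_t=(A-\beta)e_t-\beta|\eta_t|$, so that $\hat v_t=-\operatorname{sign}(\hat\theta_t)\rho_t$. If $|\theta_t|=h$, then $e_t\ge\epsilon h\ge Ah$, and
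$$\rho_t\ge\rho_*:=(A-2\beta)Ah>0.$$
In particular, $\rho_t>0$ unless $\hat\theta_t=\eta_t=0$.

**Step 2: direction of a move.** Suppose that $x_{t+1}>x_t$. Then $x_t<m-\epsilon\theta_t$. Convexity of $W$ gives $q_{t+1}\ge q_t$, so $(1-\gamma\beta)q_{t+1}\ge\theta_t$. Together these give $\eta_t<D(\bar\theta-\theta_t)$. If $\theta_t\ge\bar\theta$, then $\eta_t<0$ and $\theta_t=-h$, which is impossible. So an upward move has $\theta_t<\bar\theta$, and a downward move has $\theta_t>\bar\theta$.

Suppose that $x_{t+1}=x_t$. Then repeating $\theta_t$ forever is optimal, so $\theta_t$ is stationary and equals $\bar\theta$. By Lemma A.2, the problem is convex and the path is constant from time $t$ on. Step 1 and backward induction in (1) give $\theta\equiv\bar\theta$ and $x_0=\bar x$.

Conversely, in a convex problem the constant path is optimal from $\bar x$. This is the exception in the theorem, and we exclude it from now on.

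**Step 3: the moves alternate.** Suppose, after shifting time, that $x_0<x_1<x_2$. Put $\Delta=x_1-x_0$. The prediction that moves the state from $x$ to $y$ is $\vartheta(x,y)=(\beta x+c-y)/A$. Its payoff $G(x,y)=x\vartheta-\vartheta^2/2$ has constant mixed derivative $-(A-\beta)/A^2$.

Staying at $x_1$ is feasible. Indeed, $\vartheta(x_1,x_1)\ge\theta_0\ge-h$. Also, $\theta_0<\bar\theta$ gives $\bar x-x_1\le\beta(\bar x-x_0)\le\beta(2-\epsilon)h$. Since $\beta<\epsilon/2$,
$$\vartheta(x_1,x_1)=\bar\theta+(\bar x-x_1)/\epsilon\le(3/2-\epsilon)h<h.$$
Hence $G(x_1,x_2)+\gamma W(x_2)\ge G(x_1,x_1)+\gamma W(x_1)$. Using the mixed derivative, we obtain
$$G(x_0,x_2)+\gamma W(x_2)\ge W(x_0)+\frac{A-\beta}{A^2}\Delta(x_2-x_1).\tag{3}$$
So the direct move from $x_0$ to $x_2$ must be infeasible. Put $s=\theta_1+h\ge0$. Since $\vartheta(x_0,x_2)=\theta_1-\beta\Delta/A\le h$, infeasibility means
$$\delta:=-h-\vartheta(x_0,x_2)=\beta\Delta/A-s>0.$$

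Predicting $-h$ at $x_0$ earns at least $G(x_0,x_2)+\delta(x_0+h)$ and leads to the state $x_2-A\delta$. By the subgradient property, $W(x_2-A\delta)\ge W(x_2)-A\delta q_2$. Comparing with (3) gives
$$\frac{A-\beta}{A^2}\Delta(x_2-x_1)\le\delta\Gamma,\qquad\Gamma:=\gamma Aq_2-h-x_0.\tag{4}$$
Thus $\Gamma>0$, and Step 1 gives $\Gamma\le Ah$.

Since $\theta_1<h$, we have $0\ge\eta_1=\Delta-\Gamma-s$. Consequently,
$$0<\frac\delta\Delta\le\frac\beta A-\frac s{\Gamma+s}=\frac{\beta\Gamma-(A-\beta)s}{A(\Gamma+s)}.$$
Together with (4), this yields
$$s<\frac{\beta\Gamma}{A-\beta},\qquad x_2-x_1\le\frac{A\beta\Gamma}{A-\beta}-As.$$

On the other hand, $\eta_1\le0$ and $q_2\le h$ give $x_1\le s-(1-A)h$. Since $c\ge-(1-A-\beta)h$,
$$x_2-x_1=c-A\theta_1-(1-\beta)x_1\ge A(1+\beta)h-(A+1-\beta)s.$$
Combining the two bounds,
$$A(1+\beta)h\le\frac{A\beta\Gamma}{A-\beta}+(1-\beta)s\le\frac{(A+1-\beta)\beta}{A-\beta}Ah.$$
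This simplifies to $A\le2\beta$, a contradiction. So the moves alternate, and by Step 2 the signs of $\hat\theta_t$ alternate.

**Step 4: convergence to a cycle.** For $t\ge1$, put $M_t=(\rho_{t-1}+\gamma\rho_{t+1})/(1+\gamma)$. Alternation and (1) give
$$(1+\gamma)M_t=\nu e_t+(1+\gamma\beta^2)|\eta_t|.$$
Here $\nu\ge1-\beta(2-3\beta)\ge2/3$. Define
$$\Lambda=\frac{(1+\gamma)(A-\beta)}\nu,\qquad\ell=\frac{(1+\gamma)\beta}{1+\gamma\beta^2}<1.$$
Then $\Lambda\ge1$, strictly if $E<0$. Since $\beta(A-\beta)\le\beta(1-2\beta)\le1/8$, we have $\Lambda\ell\le3/4$.

The difference $\Lambda M_t-\rho_t$ is a fixed positive multiple of $|\eta_t|$. The sum $\rho_t+\ell M_t$ is a fixed positive multiple of $e_t$. At each time, either $\eta_t=0$ or $e_t$ attains its upper bound $h\mp\bar\theta$, which depends only on the parity $i$ of $t$. Hence there are constants $C_0,C_1$ such that
$$\rho_t=f_i(M_t),\qquad f_i(y)=\min(\Lambda y,\ C_i-\ell y).$$

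Next we show that $\rho_t$ stays away from zero. Suppose that $\rho_t<\min(\rho_{t-1},\rho_*)$. Then $\eta_t=0$, so $\rho_t\ge M_t$. This means that
$$\gamma(\rho_t-\rho_{t+1})\ge\rho_{t-1}-\rho_t>0.$$
The supposition therefore also holds at $t+1$, and the decrements grow geometrically. This contradicts positivity. So $\rho_t\ge\min(\rho_0,\rho_*)>0$ for all $t$.

If $E=0$, then $\rho_t\le M_t$, and $(*)$ shows that $\rho_t$ is nonincreasing. It has a positive limit, and so does $e_t$. This completes (iv).

If $E<0$, let $I_i=[l_i,u_i]$ be the interval between the lower and upper limits of $\rho_t$ along parity $i$. Then $I_i\subseteq f_i(I_{1-i})$. Choose $i$ with $l_i\le l_{1-i}$. Since $l_i<\Lambda l_{1-i}$, we must have $l_i\ge C_i-\ell u_{1-i}$. Also $u_i\le C_i-\ell l_{1-i}$. As $f_{1-i}$ is $\Lambda$-Lipschitz,
$$|I_i|\le\ell|I_{1-i}|,\qquad|I_{1-i}|\le\Lambda|I_i|.$$
Since $\Lambda\ell<1$, both intervals are points. Therefore the path approaches a cycle with $\theta_+>\bar\theta>\theta_-$.

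**Step 5: the cycle.** Let $E<0$ and $m\ge0$. Along the two parities, $\eta_t$ tends to
$$\eta_\pm=m-D\frac{\theta_++\theta_-}2\mp E\frac{\theta_+-\theta_-}2\in\mathcal N(\theta_\pm).$$
In particular, $\eta_+>\eta_-$. If $\eta_+\le0$, then $\theta_-=-h$, and the formula gives $\eta_+>0$, a contradiction. So $\eta_+>0$ and $\theta_+=h$. The remaining condition is
$$m-\tfrac12(D-E)h-\tfrac12(D+E)\theta_-\in\mathcal N(\theta_-).$$
Since $D+E>0$ and $\theta_-<h$, it gives the stated value of $\theta_-$. $\square$

### B.3 Proof of Theorem 4.2

The hypotheses give $\mu\ge0$ and $m\ge0$.

**Case (a).** Here $D,E\ge0$, so the problem is convex and $\kappa\in[0,1]$. Take $\bar\theta$ as the reference, and put $b=(\kappa-\beta)/k$. The *linear path* $\hat x_t=\kappa^t\hat x_0$, $\hat\theta_t=b\hat x_t$ obeys the dynamics and has
$$\eta_t=\frac{\gamma\mu\kappa^2-\nu\kappa+\mu}{k(1-\gamma\beta\kappa)}\hat x_t=0.$$
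By strict concavity, it is the only bounded sequence with $\eta\equiv0$. If its first entry lies in $[-h,h]$, then all its entries do, and it is optimal.

Suppose that $D=0$. Then $m=0$ and $\kappa=1$. If $bx_0>h$, then $x_0>x^+$. The constant path $h$ has $\eta_t=x_t-x^+\ge0$, so it is optimal. The case $bx_0<-h$ is symmetric.

Suppose that $D>0$. Along the PRM path, put
$$\sigma_t=\hat v_{t-1}+\gamma\hat v_{t+1}=\nu\hat\theta_t+(1+\gamma\beta^2)\eta_t.$$
If $\hat v_{t-1}\ge0$, Lemma A.3 gives $\sigma_t\ge0$. Since $\hat\theta_t\eta_t\ge0$, both factors are then nonnegative, so $\hat v_t\ge0$. The same holds with signs reversed. By Lemma A.3, $\hat v_t$ and $\sigma_t$ therefore tend to zero monotonically.

Now $\eta_t=0$ exactly when $|\bar\theta+\sigma_t/\nu|\le h$. So $\eta_0=0$ implies $\eta\equiv0$, and the path is then linear. It follows that $\theta_0=\pm h$ whenever $|\bar\theta+b\hat x_0|>h$. Continuity in $x_0$ fixes the sign, which proves (a).

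For the other cases, $m>Dh$. This forces $k>0$, since $k<0$ gives $D>1$. By Appendix B.1, every PRM path is eventually equal to $h$ or $-h$, except for the constant path from $\bar x$ in case (c). For $D\ge0$, this follows from $\theta_t\to h$ and $\eta_t\to m-Dh>0$.

**Step 1: monotonicity.** Optimal first predictions at $x$ maximize
$$x\theta-r\theta^2/2+\gamma W(\beta x+k\theta+c).$$
Since $W$ is convex, this function has strictly increasing differences in $(x,\theta)$. So any optimal $\theta$ at $x$ and $\theta'$ at $x'>x$ satisfy $\theta\le\theta'$. The next states are ordered in the same way.

The next states can coincide only if $\theta=\theta'=\pm h$. Indeed, equality forces $\theta=\theta'$. With a common optimal continuation, the two values of $\eta_0$ differ by $x'-x$, so one of them is nonzero.

Call a state *regular* if its optimal first prediction is unique. By the ordering, all but countably many states are regular.

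Consider two successive nonzero moves of a path, at times $s<t$, so that $x_{s+1}=x_t$. If $x_s<x_t$, the ordering gives $x_t=x_{s+1}\le x_{t+1}$, and the reverse case is symmetric. So the states are monotone.

The predictions are monotone in the same direction. This follows from the ordering when $x_t\ne x_{t+1}$, and from $k(\theta_{t+1}-\theta_t)=x_{t+2}-x_{t+1}$ otherwise.

**Step 2: types of paths.** We first show that a PRM path with $\theta_0=h$ is constant. Otherwise, it decreases to $-h$, and $x_1\le x_0$ gives $x_0\ge x^+>m\ge0$. All linear and cross coefficients in (2) are then nonnegative. So $(|\theta_t|)$ is also optimal, hence monotone, hence identically $h$. The original path therefore jumps from $h$ to $-h$. The cross term at that jump makes $(|\theta_t|)$ strictly better, a contradiction.

Apart from the constant path in (c), every PRM path is of one of three types:

- *rising*, if it ends at $h$ and $\theta_0>-h$;
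- *waiting*, if it ends at $h$ and $\theta_0=-h$;
- *falling*, if it ends at $-h$, in which case $\theta_0<h$.

Let $\tau_0$ be the infimum of the states that have a rising path. It is finite, because $\eta_0$ has the sign of $x_0$ when $|x_0|$ is large.

Every PRM path from a state above $\tau_0$ is rising. To see this, compare it with a rising path from a lower state. By Step 1, its predictions are at least as large while the states differ. The states can merge only through a prediction $h$, after which both paths stay at $h$.

We record two further facts.

(W) *If a waiting path exists, then $\tau_0\le x^-$.* Its states are nondecreasing and $\theta_0=-h$, so $x_0\le x^-$. The state is still at most $x^-$ when the rising tail begins.

(F) *A falling path with $\theta_0>-h$ requires $x_0>x^-$ and $m<-Dh$.* Let $T$ be the first time with $\theta_T=-h$. Then $x_T\ge\beta x_T+k\theta_{T-1}+c$, so $x_0\ge x_T>x^-$. Also, $0\ge\eta_T=x_T-x^-+m+Dh$.

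**Step 3: the affine pieces.** Let $-H_j$ be the Hessian of $J$ in its first $j$ entries. When $H_j\succ0$, let $\theta^{(j)}$ maximize $J$ with these entries unconstrained and all later entries equal to $h$. We claim that $H_j\succ0$ exactly for $j\le N$, and that $\theta^{(j)}_0=g_j^+(x_0)$.

Take $h$ as the reference and put $\eta^+=m-Dh$. Suppose inductively that the solution with $j-1$ free entries has $\hat q_0=P_{j-1}\hat x_0+B_{j-1}\eta^+$, where $P_0=B_0=0$. With $j$ free entries, maximize over the last $j-1$ of them. The derivative of the resulting function of $\theta_0$ is
$$(1+\gamma kB_{j-1})\eta^++(1+\gamma\beta kP_{j-1})\hat x_0-(r-\gamma k^2P_{j-1})\hat\theta_0.$$
Put $d_j=r-\gamma k^2P_{j-1}$. By the Schur complement criterion, $H_j\succ0$ if and only if $d_j>0$. In that case $\hat\theta_0=b_j\hat x_0+o_j\eta^+$, where
$$b_j=\frac{\mu/d_j-\beta}k,\qquad o_j=\frac{1+\gamma kB_{j-1}}{d_j}.$$
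The identity $\hat q_0=\hat\theta_0+\gamma\beta\hat q_1$ now gives
$$P_j=b_j^2d_j+\gamma\beta^2P_{j-1},\qquad B_j=b_jd_jo_j+\gamma\beta B_{j-1}.$$
Substituting,
$$\begin{aligned}d_{j+1}&=r-\gamma(\mu-\beta d_j)^2/d_j-\gamma\beta^2(r-d_j)=\nu-\gamma\mu^2/d_j,\\o_{j+1}d_{j+1}&=1+\gamma(\mu-\beta d_j)o_j+\gamma\beta(o_jd_j-1)=1-\gamma\beta+\gamma\mu o_j.\end{aligned}$$
These are the recursions of Section 4.2, which proves the claim. By Lemma A.2, $N=\infty$ exactly when the problem is convex.

**Step 4: rising paths follow $F^+$.** For $j\le N$, the matrix $H_j$ is positive definite and has nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. By (2), each $g_j^+$ is nondecreasing, and so is $F^+$.

Let $\theta$ be a rising path. Then $\eta_t\ge0$ for all $t$. Put $\delta=\theta^{(j)}-\theta$, so that $\delta_s\ge0$ for $s\ge j$. Subtracting the gradients of $J$ at the two sequences gives, for $t<j$,
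$$\big(H_j(\delta_0,\dots,\delta_{j-1})^\top\big)_t=\gamma^t\eta_t+k\sum_{s\ge j}\gamma^s\beta^{s-t-1}\delta_s\ge0.$$
Hence $\theta_0\le g_j^+(x_0)$ for all $j\le N$.

Let $L$ be the number of interior entries of the path; these come first. If $L=0$, then $\theta_0=h=F^+(x_0)$.

Suppose that $L\ge1$ and $x_0$ is regular. Optimality gives $H_L\succeq0$. The matrix $H_L$ is irreducible, so if it were singular, the Perron–Frobenius theorem would give a strictly positive null vector. Moving along that vector would change $\theta_0$ without changing $J$, contrary to regularity. So $L\le N$ and $\theta=\theta^{(L)}$. Thus $\theta_0=g_L^+(x_0)=F^+(x_0)$.

Every tail also has at most $N$ interior entries, so the same conclusion applies at all times. We have shown that a rising path from a regular state follows $F^+$ and equals $h$ from time $N$ on. By the mirror argument, a falling path from a regular state follows $F^-$ and equals $-h$ from time $N$ on.

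**Cases (b) and (c).** All states are regular, by Lemma A.2.

In (b), the optimal prediction is $F^+$ above $\tau_0$. By (F), it is $-h$ below $\tau_0$. Continuity of the optimal prediction gives $F^+(x)\to-h$ as $x\downarrow\tau_0$. Since $F^+$ is nondecreasing, it equals $-h$ on $(-\infty,\tau_0]$. This proves (b).

In (c), the constant interior path is optimal from $\bar x$. By Step 1, a path from $x_0>\bar x$ has $x_t>\bar x$ and $\theta_t\ge\bar\theta$ for all $t$, so it is rising. Likewise, a path from $x_0<\bar x$ is falling. Step 4 proves (c).

**Case (d).** Here $N<\infty$, so $F^\pm$ and $V^\pm$ are continuous. By Step 1, a continuous rule that is optimal at the regular points of an open interval is the unique optimal rule on that interval. Step 4, (W) and (F) therefore give the stated formula, with $\tau_0$ in place of $\tau$. By continuity of $J$ and $W$, both adjacent rules are optimal at $\tau_0$.

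The claims about the limit also hold with $\tau_0$. If $\tau_0<x^-$, no path is falling, since its states would tend to $x^->\tau_0$. If $\tau_0>x^-$, the claim follows from (W) and Step 4, because all states other than $\tau_0$ are regular.

It remains to replace $\tau_0$ by $\tau$. We have $W=V^+$ on $[\tau_0,\infty)$, so $\tau\le\tau_0$. Taking limits from the right shows that the $F^+$-path from $\tau_0$ is optimal, nondecreasing, and equal to $h$ from time $N$ on.

First suppose that $F^+(\tau_0)=-h$. That path is then waiting, so $\tau_0\le x^-$. Equality would make the path constant, so $\tau_0<x^-$. Below $\tau_0$, the optimal prediction is $-h=F^+$. Thus $V^+=W$ everywhere and $\tau=-\infty$, and the theorem holds with this value.

Now suppose that $F^+(\tau_0)>-h$. Take a regular $x<\tau_0$ close to $\tau_0$. By continuity, the $F^+$-path from $x$ has $\theta_t>-h$ for all $t\le N$. If it were optimal, it would be a falling path with more than $N$ interior entries, contrary to Step 4. So $V^+(x)<W(x)$. There are three possibilities.

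- If $\tau_0>x^-$, a PRM path from $x$ is falling, so $W(x)=V^-(x)$.
- If $\tau_0=x^-$, the prediction $-h$ is optimal on $(-\infty,x^-]$ and keeps the state there. The constant path $-h$ is thus optimal, and $W(x)=V^-(x)$.
- If $\tau_0<x^-$, the optimal prediction $-h$ moves $x$ above $\tau_0$, so $W(x)=V^0(x)$.

In each case $V^+(x)<\max(V^-(x),V^0(x))$. Such states $x$ exist arbitrarily close to $\tau_0$, so $\tau=\tau_0$. $\square$
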